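# Which Norms Admit One-Pass Hierarchical Proximal Operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal operator of a tree-structured sum of $\ell_q$-norms can be computed in one pass from the leaves to the root when $q\in\{1,2,\infty\}$, and for no other $q$. We ask what happens for arbitrary symmetric norms, and find that the answer is governed by the closed subgroups of the multiplicative group $(0,\infty)$. The trivial group gives the sorted $\ell_1$-norms, and the whole group gives the Euclidean norm. Each cyclic group $r^{\mathbb Z}$ gives a new family, whose members push ratios of coefficients to exact powers of $r$ and whose proximal operators cost one sort. Conversely, every symmetric norm with the one-pass property is either a sorted $\ell_1$-norm, or agrees asymptotically, on vectors without dominant entries, with exactly one member of the other families. No smoothness or separability is assumed. For norms that scale under duplication of the variables, as all $\ell_q$-norms do, the classification is exact. We also identify the best one-pass substitute for the $\ell_q$-norm.

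## 1. Introduction

Hierarchical sparsity is commonly induced by summing a norm over nested groups of variables (Zhao et al., 2009). Such penalties are practical thanks to a result of Jenatton et al. (2011): for the $\ell_2$- and $\ell_\infty$-norms, the proximal operator of the sum is the composition of the proximal operators of its terms. The same holds trivially for the $\ell_1$-norm, and they show that it fails for all other $\ell_q$-norms.

This leaves a curious list of two polyhedral norms and a round one, with separate proofs for $\ell_2$ and $\ell_\infty$. In this paper, we ask what these norms have in common and what is missing from the list. The answer depends on which *ratios* between coefficients a proximal operator can preserve. These ratios form a group, and the known examples account only for the smallest and largest possibilities. We make three contributions:

- We construct the *radix norms*, which correspond to the intermediate groups. The simplest has as its unit ball the closed convex hull of the Euclidean unit vectors whose nonzero magnitudes differ by powers of two. We prove convergence in one pass and give an exact $O(n\log n)$ proximal algorithm.
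- We prove a converse over all symmetric norms (Theorem 8): at large scale, there is no further family.
- We deduce exact classifications under a scaling assumption and for groups nested inside an $\ell_q$-group. We also show that replacing $\ell_q$ by a one-pass norm costs a distortion of order $(\log n)^{1-1/q}$ when $q\notin\{1,2,\infty\}$.

### 1.1 Notation

We write $x_g$ for the subvector of $x$ indexed by $g$, $x\oplus y$ for concatenation, $x^{\oplus m}$ for $m$ concatenated copies of $x$, and $\mathbf 1_k$ for the vector of $k$ ones. Absolute values and inequalities between vectors are entrywise.

A *symmetric norm* $N$ is a norm on finitely supported sequences that is invariant under permutations and sign changes. It defines a norm on every $\mathbb R^n$. The subdifferential $\partial N(x)$ and the operator $\mathrm{Prox}_{tN}(x)=\arg\min_v\frac12\|x-v\|_2^2+tN(v)$ are taken in the space containing $x$. We use three standard facts.

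- **(F1)** If $|x|\le|y|$, then $N(x)\le N(y)$. Moreover, $N(\mathbf 1_1)\|x\|_\infty\le N(x)\le N(\mathbf 1_1)\|x\|_1$.
- **(F2)** We have $z\in\partial N(x)$ if and only if $z^\top y\le N(y)$ for all $y$, with equality at $y=x$.
- **(F3)** $\mathrm{Prox}_{tN}$ commutes with signed permutations and with appending zeros. If $x\ge0$ and $v=\mathrm{Prox}_{tN}(x)$, then $0\le v\le x$, and $x_i\le x_j$ implies $v_i\le v_j$. (Otherwise, clipping or swapping entries would give a second minimizer.)

Section 2 states the problem, Section 3 constructs the norms, and Section 4 proves the converse. Technical proofs are collected in Appendix A.

## 2. Problem Statement and Related Work

### 2.1 One-Pass Norms

A family $\mathcal G$ of subsets of $\{1,\dots,p\}$ is *tree-structured* if any two members are nested or disjoint. Given symmetric norms $N_g$ and weights $t_g>0$, let
$$\Omega(v)=\sum_{g\in\mathcal G}t_gN_g(v_g).$$
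A *pass* starts from $v=u$ and applies $v_g\leftarrow\mathrm{Prox}_{t_gN_g}(v_g)$ once per group, visiting each group after those it contains. It is *exact* if it returns $\mathrm{Prox}_\Omega(u)$ for every $u$ and all weights.

**Definition 1 (One-pass norm).** A symmetric norm $N$ is *one-pass* if the pass with all $N_g=N$ is exact for every $p$ and every tree-structured $\mathcal G$. We write $M\lhd N$ if the pass is exact whenever $\mathcal G=\{g,h\}$ with $g\subsetneq h$, $N_g=M$ and $N_h=N$.

We work with the following elementary reformulation. Its sufficiency part is the criterion of Yu (2013).

**Lemma 2 (Persistence of subgradients).** *We have $M\lhd N$ if and only if*
$$\partial M(x_g)\subseteq\partial M\big([\mathrm{Prox}_{tN}(x)]_g\big)\qquad\text{for all }x,\ g\text{ and }t>0.\tag{1}$$
*If $N_g\lhd N_h$ for all $g\subsetneq h$ in $\mathcal G$, the pass is exact. In particular, $N$ is one-pass if and only if $N\lhd N$.*

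### 2.2 Earlier Results

The $\ell_2$ case was also obtained by Liu and Ye (2010). The closest later work is that of Yu (2013), who studies when proximal operators compose. His results for radial and permutation-invariant functions give $M\lhd N$ in two situations:

- $N$ is Euclidean.
- $M$ is a *sorted $\ell_1$-norm* $\sum_iw_i|x|_{(i)}$, with $w_1\ge w_2\ge\dots\ge0$, $w_1>0$, and magnitudes in decreasing order (Zeng and Figueiredo, 2014; Bogdan et al., 2015).

These are the two extreme cases of Theorem 6. We know of no earlier example of the intermediate cases, and of no classification of one-pass norms beyond the $\ell_q$ scale.

When $M=N$ and $g$ contains all coordinates, inclusions like (1) appear in the study of nonlinear spectral decompositions (Burger et al., 2016; Bungert et al., 2019). Our converse depends on having (1) for proper subsets as well.

Its proof uses contractive projections. Randrianantoanina (1997) shows that an Orlicz or Lorentz sequence space with a 1-complemented subspace spanned by nonconstant blocks must be isomorphic to some $\ell_q$. To our recollection, geometric progressions also occur in her Orlicz result. Lemma 13 is similar in spirit.

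Convex penalties that quantize coefficients have been proposed by Jin et al. (2025). They are separable and use a fixed grid, whereas our norms quantize ratios.

## 3. Three Families of One-Pass Norms

The closed subgroups of $(0,\infty)$ are $\{1\}$, the groups $r^{\mathbb Z}$ with $r>1$, and $(0,\infty)$ itself. We attach a class $\mathcal N_G$ to each such group $G$. The class $\mathcal N_{\{1\}}$ consists of the sorted $\ell_1$-norms, and $\mathcal N_{(0,\infty)}$ of the positive multiples of $\|\cdot\|_2$. We now define the others.

### 3.1 Radix Norms

Fix $r>1$. Let $Q(a)$ be the largest element of $r^{\mathbb Z}$ not exceeding $a>0$, set $Q(0)=0$, and apply $Q$ entrywise. Then
$$x=\frac r{r-1}\int_1^rQ(x/s)\,ds\qquad\text{for }x\ge0.\tag{2}$$
Indeed, for a scalar $a\in[1,r)$ the integral is $(a-1)+(r-a)/r=a(r-1)/r$, and $Q(ra)=rQ(a)$.

**Definition 3 (Radix norm).** A *profile* is a concave function $W:(0,\infty)\to(0,\infty)$ with $W(r^2t)=rW(t)$, extended by $W(0)=0$. The class $\mathcal N_{r^{\mathbb Z}}$ consists of the functions
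$$N_{r,W}(x)=\frac r{r-1}\int_1^rW\big(\|Q(|x|/s)\|_2^2\big)\,ds.\tag{3}$$
We write $R_r$ for the one with $W(t)=\sqrt t$.

Profiles are continuous and increasing on $[0,\infty)$. If all entries of $x$ lie in $r^{\mathbb Z}$, then $N_{r,W}(x)=W(\|x\|_2^2)$. Formula (3) is a multiplicative analogue of the extension of Lovász (1983) and of its lattice version (Murota, 2003).

To describe its linear pieces, fix $\rho\in(r^{\mathbb Z})^n$ and set
$$K_\rho=\{(\sigma_l\rho_l)_{l\le n}:\ r\sigma_n\ge\sigma_1\ge\dots\ge\sigma_n\},$$
$$T_l=r^2\sum_{i\le l}\rho_i^2+\sum_{i>l}\rho_i^2,\qquad \theta_l=(r+1)\frac{W(T_l)-W(T_{l-1})}{T_l-T_{l-1}},\qquad z_l=\theta_l\rho_l.\tag{4}$$
A positive vector $x$ belongs to $K_{Q(x)}$ once its *mantissas* $x_l/Q(x_l)$ are sorted in decreasing order.

**Lemma 4 (Linear pieces).** *We have $r\theta_n\ge\theta_1\ge\dots\ge\theta_n\ge0$, and $N_{r,W}(x)=z^\top x$ on $K_\rho$. The function $N_{r,W}$ is a symmetric norm.*

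### 3.2 Convergence in One Pass

For nonnegative vectors, write $v\preceq_Gx$ if
$$x_i=0\Rightarrow v_i=0,\qquad x_i\le\gamma x_j\Rightarrow v_i\le\gamma v_j\qquad\text{for all }i,j\text{ and }\gamma\in G.$$
This relation passes to subvectors and subgroups. It also preserves equalities $x_i=\gamma x_j$ with $\gamma\in G$.

**Lemma 5 (Preservation of ratios).** *If $N\in\mathcal N_G$ and $x\ge0$, then $\mathrm{Prox}_{tN}(x)\preceq_Gx$.*

A single argument now covers all three families.

**Theorem 6 (Convergence in one pass).** *Let $G\subseteq H$ be closed subgroups of $(0,\infty)$. Then $M\lhd N$ for all $M\in\mathcal N_G$ and $N\in\mathcal N_H$. In particular, every radix norm is one-pass, and different norms may be mixed in a tree if their subgroups increase toward the root.*

**Proof.** By sign symmetry, it suffices to check (1) for $x\ge0$. Let $a=x_g$ and $b=[\mathrm{Prox}_{tN}(x)]_g$, so that $b\preceq_Ga$ by Lemma 5. We may assume $a\ne0$.

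On the support of $a$, the norm $M$ is linear on a cone that contains $a$ and is defined by finitely many inequalities $y_i\ge0$ and $y_i\le\gamma y_j$, with $\gamma\in G$. Depending on $G$, this is a cone of sorted vectors, a permutation of some $K_\rho$, or the ray through $a$.

The vector $b$ lies in this cone, and every inequality that is tight at $a$ is tight at $b$. Hence $a-\varepsilon b$ lies in the cone for small $\varepsilon>0$, and
$$M(a)=M(a-\varepsilon b)+\varepsilon M(b).$$
By (F2), every $\zeta\in\partial M(a)$ then satisfies $\zeta^\top b=M(b)$, so $\zeta\in\partial M(b)$. ∎

With (F3) in place of Lemma 5, this proof recovers the fact that $M\lhd N$ for every sorted $\ell_1$-norm $M$ and every symmetric norm $N$.

### 3.3 Implementation and Complexity

For $x\in K_\rho$, Lemma 5 places the proximal point in $K_\rho$, where the norm is linear. That point is therefore the projection of $x-tz$ onto $K_\rho$. This is an isotonic regression of the mantissas, with an extra constraint that closes the chain into a cycle. We solve it by pooling adjacent violators, as Bogdan et al. (2015) do for sorted $\ell_1$-norms.

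**Algorithm 1: Proximal operator of $tN_{r,W}$ at $x$.**

1. Store the signs, discard the zero entries, and sort the rest by decreasing mantissa. Set $\rho=Q(|x|)$ and compute $\theta$ from (4).
2. Create one block per entry, with value $\mu_l=|x_l|/\rho_l-t\theta_l$ and weight $\rho_l^2$.
3. While at least two blocks remain and a rule below applies, apply it. Merging adds the weights and takes the weighted mean of the values.
   - If a block has a smaller value than its successor, merge them.
   - If $r\mu_{\rm last}<\mu_{\rm first}$, multiply the $\rho_i$ of the first block by $r$, divide its value by $r$, and multiply its weight by $r^2$. Merge it into the last block.
4. Return $v_i=\mathrm{sign}(x_i)\,\rho_i\max(\mu_{\mathrm{block}(i)},0)$, with zeros in the discarded positions.

**Lemma 7 (Correctness and complexity).** *Algorithm 1 is exact. On $\mathbb R^n$, it uses one sort and $O(n)$ further operations, counting an evaluation of $Q$ or $W$ as one operation.*

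A tree of depth $d$ on $p$ variables thus costs $O(pd\log p)$. As an illustration, $\mathrm{Prox}_{R_2}(1.9,1)=\frac{4.8-\sqrt5}5(2,1)$: the ratio $1.9$ has become exactly $2$.

## 4. Classification

Call a sequence of nonzero vectors $x^n$ *spread* if $\|x^n\|_\infty/\|x^n\|_2\to0$. Write $N\sim M$ if $N(x^n)/M(x^n)\to1$ along every spread sequence.

**Theorem 8 (Classification of one-pass norms).** *Let $N$ be a one-pass symmetric norm that is not a sorted $\ell_1$-norm. Then $N$ is equivalent to $\|\cdot\|_2$, with constants independent of the dimension. Moreover, among the radix norms and the multiples of $\|\cdot\|_2$, there is exactly one $M$ with $N\sim M$.*

By Theorem 6, every such $M$ occurs. Appendix B shows that $\sim$ cannot be replaced by equality. Throughout the proof, we normalize $N(\mathbf 1_1)=1$.

### 4.1 Rigid Vectors

We first extract a group from an arbitrary symmetric norm $N$.

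**Definition 9 (Rigid vector).** A vector $b$ with positive entries is *rigid* for $N$ if the first block of $\mathrm{Prox}_{tN}(b\oplus y)$ is a multiple of $b$ for every $t>0$ and every $y$. Let $\Gamma(N)$ be the set of ratios $b_i/b_j$ over all rigid $b$.

**Lemma 10 (Gluing and contraction).**

*(a) Positive vectors of length one are rigid. Rigidity is preserved by permutation, by positive scaling, and by concatenation of two vectors that share a value. Consequently, $\Gamma(N)$ is a group.*

*(b) If $b$ is rigid and $a^\top b\ge\|b\|_2^2$, then $N(a\oplus y)\ge N(b\oplus y)$ for every $y$.*

The one-pass property enters through the next lemma, which says that a norm is linear wherever rigid vectors are scarce.

**Lemma 11 (Linearity between rigid vectors).** *Let $M\lhd N$, and let $b^1,\dots,b^m$ be rigid for $N$. Let $K$ be the cone of vectors $x=\bigoplus_j\sigma_jb^j$, with $\sigma\ge0$, that satisfy a given list of inequalities $x_i\le x_{i'}$. Assume that:*

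- *$K$ is generated by linearly independent vectors $a^1,\dots,a^m$;*
- *every nonzero element of $K$ whose nonzero entries form a rigid vector is a multiple of some $a^j$.*

*Then $M$ is linear on $K$.*

**Proposition 12 (The trivial group).** *If $M\lhd N$ and $\Gamma(N)=\{1\}$, then $M$ is a sorted $\ell_1$-norm.*

**Proof.** All rigid vectors are constant, so Lemma 11 applies to $K=\{x_1\ge\dots\ge x_n\ge0\}$. Thus $M(x)=w^\top x$ on $K$, where $w_i=M(\mathbf 1_i)-M(\mathbf 1_{i-1})\ge0$. The vector $w$ is the gradient at interior points $x$ of $K$. By (F2) and symmetry, permuting such an $x$ cannot increase $w^\top x$. Hence $w$ is nonincreasing. ∎

### 4.2 Consequences of a Nontrivial Ratio

In this subsection, $N$ is any symmetric norm for which $\Gamma(N)$ contains some $r>1$. The letter $C$ denotes constants depending only on $N$ and $r$. Let $\mathcal L$ be the set of vectors with entries in $r^{\mathbb Z}$.

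Choose a rigid vector $c$ containing the values $1$ and $r$. By Lemma 10(a),
$$c^L=c\oplus r^{-1}c\oplus\dots\oplus r^{-L}c$$
is rigid. It contains $r,1,\dots,r^{-L}$, and $\|c^L\|_1\le C_0:=r\|c\|_1/(r-1)$.

If $x\in\mathcal L$ and $\|x\|_\infty\le\tau\in r^{\mathbb Z}$, then $x\oplus\tau c^L$ is rigid for all large $L$, since we can glue on the entries of $x$ one at a time. We call it a *completion* of $x$. The added part has $\ell_1$-norm at most $C_0\tau$, whatever the length of $x$.

**Lemma 13 (Euclidean growth).** *For all $x$, we have $\|x\|_2/C\le N(x)\le C\|x\|_2$.*

The main step is that, on $\mathcal L$, the norm is almost a function of Euclidean length.

**Lemma 14 (Exchange inequality).** *Let $x,y\in\mathcal L$ have entries at most $\tau\in r^{\mathbb Z}$, with $\|x\|_2\le\|y\|_2$. For every integer $k\ge1$,*
$$N(x)\le N(y)+C\big(\|y\|_2/k+k^4\tau\big).$$

**Proof.** First let $a,b$ be rigid vectors that share a value, with $\|a\|_2\le\|b\|_2$. For $i\ge1$, the vector $ia\oplus ib$ is rigid and has nonnegative inner product with $(-a)\oplus b$. Lemma 10(b) gives, for any $w$,
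$$N(ia\oplus ib\oplus w)\le N\big((i-1)a\oplus(i+1)b\oplus w\big).\tag{5}$$

Consider the auxiliary vector $\Lambda=\bigoplus_{i=1}^{k-1}ia\oplus\bigoplus_{i=1}^kib$. Up to permutation, $\Lambda\oplus ka$ consists of the pairs $ia\oplus ib$ for $1\le i\le k$. Applying (5) to each pair leaves $a,\dots,(k-1)a$ and $2b,\dots,(k+1)b$. After appending one copy of $b$, we obtain
$$N(\Lambda\oplus ka\oplus w)\le N\big(\Lambda\oplus(k+1)b\oplus w\big).$$
Since $\Lambda$ is restored, we can reuse it $m$ times. This gives $kN(a^{\oplus m})\le(k+1)N(b^{\oplus m})+N(\Lambda)$, and hence
$$N(a^{\oplus m})\le(1+1/k)N(b^{\oplus m})+k\big(N(a)+N(b)\big).\tag{6}$$

Now set $m=k^4$. Up to permutation, write $x=(x')^{\oplus m}\oplus x''$ and $y=(y')^{\oplus m}\oplus y''$, where each value occurs fewer than $m$ times in each remainder. With $j=\lceil r^2/(r^2-1)\rceil$, summing geometric series gives $\|x''\|_1\le Cm\tau$ and $\|y''\|_2^2\le mj\tau^2$. For large $L$, take
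$$a=x'\oplus\tau c^L,\qquad b=y'\oplus\tau\mathbf 1_j\oplus\tau c^L.$$
Both are rigid and contain $\tau$. Also $\|a\|_2\le\|b\|_2$, because
$$m\|x'\|_2^2\le\|y\|_2^2\le m\big(\|y'\|_2^2+j\tau^2\big).$$

Finally, (F1) and Lemma 13 give
$$N(x)\le N(a^{\oplus m})+Cm\tau,\qquad N(b^{\oplus m})\le N(y)+Cm\tau,$$
$$N(a)+N(b)\le C\big(\|y\|_2/k^2+\tau\big),\qquad N(y)\le C\|y\|_2.$$
Substituting these bounds in (6) proves the lemma. ∎

**Lemma 15 (Limiting profile).** *There is a continuous nondecreasing function $W$ on $[0,\infty)$, positive for $t>0$ and satisfying $W(r^2t)=rW(t)$, such that $N(x^n)\to W(t)$ whenever $x^n\in\mathcal L$, $\|x^n\|_\infty\to0$ and $\|x^n\|_2^2\to t$.*

### 4.3 Proof of Theorem 8

By Proposition 12, the group $\Gamma(N)$ is nontrivial, so Lemma 13 gives the equivalence with $\|\cdot\|_2$. A nontrivial subgroup of $(0,\infty)$ is either dense or cyclic. We construct $M$ in each case. Uniqueness is proved in Appendix A.9.

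**Dense case.** Take $r>1$ in $\Gamma(N)$, with $W$ from Lemma 15. For a Euclidean unit vector $x$, we have $Q(|x|)\le|x|\le rQ(|x|)$ and $r^{-2}\le\|Q(|x|)\|_2^2\le1$. Every limit of $N$ along a spread sequence of unit vectors therefore lies in $[W(1)/r,\,rW(1)]$.

Any two such limits differ by a factor of at most $r^2$. Since $r$ can be arbitrarily close to $1$, they all equal one number $\lambda>0$. Thus $N\sim\lambda\|\cdot\|_2$.

**Cyclic case.** Let $\Gamma(N)=r^{\mathbb Z}$. Then $c\in\mathcal L$, so completions remain in $\mathcal L$.

*Step 1: linearity.* Let $b^1,\dots,b^m\in\mathcal L$ be rigid, each containing the values $\tau$ and $r\tau$. The cone
$$K=\Big\{\bigoplus_j\sigma_jb^j:\ r\sigma_m\ge\sigma_1\ge\dots\ge\sigma_m\ge0\Big\}\tag{7}$$
is defined by comparisons between coordinates. It is generated by the $m$ independent vectors with $\sigma=(r,\dots,r,1,\dots,1)$ and $\sigma_m=1$.

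A nonzero element of $K$ has no zero entry. If it is rigid, every ratio $\sigma_j/\sigma_m$ belongs to $r^{\mathbb Z}\cap[1,r]$, so the element is a multiple of a generator. By Lemma 11, $N$ is linear on $K$.

For $x\in K$, the vector $Q(x/s)=\bigoplus_jQ(\sigma_j/s)b^j$ also lies in $K$. Identity (2) then gives
$$N(x)=\frac r{r-1}\int_1^rN\big(Q(x/s)\big)\,ds\qquad\text{for }x\in K.\tag{8}$$

*Step 2: concavity of $W$.* Apply Step 1 to three blocks $b,b,a$. The vectors $b\oplus b\oplus a$ and $rb\oplus rb\oplus a$ lie in $K$, and their sum equals $(rb\oplus b\oplus a)+(b\oplus rb\oplus a)$. By linearity, the triangle inequality and symmetry,
$$N(b\oplus b\oplus a)+N(rb\oplus rb\oplus a)\le2N(rb\oplus b\oplus a).$$
Use completions with $\tau\to0$, $\|a\|_2^2\to\alpha>0$ and $\|b\|_2^2\to\beta>0$. Lemma 15 yields
$$W(t)+W(t+2\delta)\le2W(t+\delta),\qquad t=\alpha+2\beta,\quad\delta=(r^2-1)\beta.$$
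This covers all $t>0$ and $0<\delta<(r^2-1)t/2$. Being continuous and locally midpoint concave, $W$ is concave. Hence $M=N_{r,W}$ is a radix norm.

*Step 3: comparison.* Let $x^n$ be positive vectors, bounded in $\ell_2$, with $\|x^n\|_\infty\to0$. We show that $N(x^n)-M(x^n)\to0$. Together with Lemma 13, this gives $N\sim M$.

Suppose first that each $x^n$ belongs to a cone of the form (7). For fixed $s$, Lemma 15, applied along subsequences on which $\|Q(x^n/s)\|_2$ converges, shows that
$$N\big(Q(x^n/s)\big)-W\big(\|Q(x^n/s)\|_2^2\big)\to0.$$
The claim follows from (3), (8) and bounded convergence.

Suppose next that all entries are integer powers of $r^{1/m}$, for a fixed $m$. Up to permutation, $x^n=\bigoplus_{j=1}^mr^{1-j/m}y^{n,j}$, with each $y^{n,j}$ in $\mathcal L$ or empty. Complete each $y^{n,j}$, using a common $\tau_n\to0$. The resulting vector lies in a cone (7), and the added part has $\ell_1$-norm at most $rmC_0\tau_n\to0$. The claim follows from the previous case.

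In general, round each entry down to an integer power of $r^{1/m}$. This changes both norms by a factor of at most $r^{1/m}$. Letting $n\to\infty$ and then $m\to\infty$ completes the proof. ∎

### 4.4 Exact Consequences

For $1\le q<\infty$, let $L_q$ be the Lorentz norm, that is, the sorted $\ell_1$-norm with $w_i=i^{1/q}-(i-1)^{1/q}$. Equivalently, $L_q(x)=\int_0^\infty\#\{i:|x_i|>s\}^{1/q}\,ds$. Set $L_\infty=\|\cdot\|_\infty$.

Say that $N$ *scales under duplication* if there are numbers $c_m$ with $N(x^{\oplus m})=c_mN(x)$ for all $x$ and $m$. Every $\ell_q$-norm has this property.

**Corollary 16 (Norms that scale under duplication).** *Up to a positive factor, the one-pass symmetric norms that scale under duplication are exactly*
$$L_q\quad(1\le q\le\infty),\qquad R_r\quad(r>1),\qquad\|\cdot\|_2.$$

**Proof.** These norms scale by their formulas, and are one-pass by Theorem 6.

Conversely, $c_m=N(\mathbf 1_m)$ is nondecreasing, at most $m$, and satisfies $c_{mk}=c_mc_k$. Hence $c_m=m^{1/q}$ for some $q\in[1,\infty]$. If $N$ is a sorted $\ell_1$-norm, this gives $N=L_q$.

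Otherwise, Theorem 8 forces $q=2$ and provides $M\sim N$. Evaluation on constant vectors shows that $M$ is $\|\cdot\|_2$ or some $R_r$. For $x\neq0$, the ratio $N/M$ is then constant along the spread sequence $x^{\oplus m}$, so $N(x)=M(x)$. ∎

**Corollary 17 (Groups inside an $\ell_q$-group).** *Let $1\le q\le\infty$ and $q\ne2$. A symmetric norm $M$ satisfies $M\lhd\|\cdot\|_q$ if and only if it is a sorted $\ell_1$-norm.*

**Proof.** Lemma 13 implies $\Gamma(\|\cdot\|_q)=\{1\}$, so Proposition 12 applies. The converse was noted after Theorem 6. ∎

Our last result quantifies the counterexample of Jenatton et al. (2011). Let $D_n(N)$ be the ratio of the maximum to the minimum of $N(x)/\|x\|_q$ over $\mathbb R^n\setminus\{0\}$.

**Corollary 18 (Best substitute for $\ell_q$).** *Let $1<q<\infty$ and $q\ne2$. For every one-pass symmetric norm $N$ and all sufficiently large $n$,*
$$D_n(N)\ge D_n(L_q)=\Theta\big((\log n)^{1-1/q}\big).$$

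**Proof.** The triangle inequality gives $L_q\ge\|\cdot\|_q$, with equality on constant vectors. By Hölder's inequality and its equality case, $D_n(L_q)=\|(w_1,\dots,w_n)\|_{q/(q-1)}$. This has the stated order because $w_i=\Theta(i^{1/q-1})$.

If $N$ is a sorted $\ell_1$-norm, rescale it so that the minimum ratio on $\mathbb R^n$ is $1$. Then $N(\mathbf 1_k)\ge L_q(\mathbf 1_k)$ for $k\le n$, and linearity on sorted vectors gives $N\ge L_q$ on $\mathbb R^n$.

Otherwise, $N$ is equivalent to $\|\cdot\|_2$. Comparing $\mathbf 1_1$ with $\mathbf 1_n$ shows that $D_n(N)$ grows at least like $n^{|1/2-1/q|}$. ∎

## 5. Discussion

The exponents $1$ and $\infty$ belong to the family whose proximal operators preserve order, and the exponent $2$ to the family that preserves all ratios. Radix norms lie between them. They are not differentiable where two magnitudes differ by a power of $r$, which explains why a search through the $\ell_q$ scale misses them. They may be useful for combining hierarchical sparsity with logarithmic quantization, although we have not tested this.

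Our converse has two limits. It concerns norms defined in every dimension, so it does not exclude sporadic examples in a fixed dimension. Also, outside the sorted $\ell_1$ case and without a scaling assumption, it determines the norm only asymptotically. We do not list all one-pass norms with a given limit $M$.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Assume (1) for all nested pairs of groups. The update of group $g$ subtracts a vector $t_g\xi^g$, supported on $g$, with $\xi^g_g\in\partial N_g(v_g)$ just after the update. Each later group is disjoint from $g$ or contains it, so this membership persists. At the end, $u-v=\sum_gt_g\xi^g\in\partial\Omega(v)$, and the pass is exact.

Conversely, assume $M\lhd N$. After appending a zero to $x$ if necessary, $g$ is a proper subset of the full index set $h$. Take $\zeta\in\partial M(x_g)$, extend it by zeros, and run the pass on $x+s\zeta$ with weights $s$ and $t$. The first update returns $x$, and the second returns $v=\mathrm{Prox}_{tN}(x)$. Exactness gives
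$$x+s\zeta-v=s\zeta_s+t\eta_s,\qquad\zeta_s\in\partial M(v_g),\quad\eta_s\in\partial N(v),$$
with $\zeta_s$ extended by zeros. Both subdifferentials are compact. Dividing by $s$ and letting $s\to\infty$ gives $\zeta\in\partial M(v_g)$. ∎

### A.2 Proof of Lemma 4

Write $N=N_{r,W}$. Concavity makes $\theta$ nonincreasing, and $\theta\geq0$ since $W$ increases. As $T_n=r^2T_0$, the chord slope of $W$ on $[T_n,r^2T_1]$ is $1/r$ times its chord slope on $[T_0,T_1]$. Hence $\theta_n\ge\theta_1/r$.

Let $x=(\sigma_l\rho_l)_l$ with $r\ge\sigma_1\ge\dots\ge\sigma_n\ge1$, and set $\sigma_0=r$ and $\sigma_{n+1}=1$. For $\sigma_{l+1}<s<\sigma_l$, we have $\|Q(x/s)\|_2^2=T_l/r^2$. Using $W(T_n)=rW(T_0)$ and $T_l-T_{l-1}=(r^2-1)\rho_l^2$, we get
$$N(x)=\sum_{l=0}^n\frac{(\sigma_l-\sigma_{l+1})W(T_l)}{r-1}=\sum_{l=1}^n\sigma_l\frac{W(T_l)-W(T_{l-1})}{r-1}=z^\top x.\tag{9}$$

We next show that $z^\top y\le N(y)$ for every $y\ge0$. The intervals $I_{l,k}=r^{2k}(T_{l-1},T_l]$, for $1\le l\le n$ and $k\in\mathbb Z$, partition $(0,\infty)$. Suppose that $y_l=r^{k_l}\rho_l$ with $k_l\in\mathbb Z\cup\{-\infty\}$, and let $E=\bigcup_l\bigcup_{k<k_l}I_{l,k}$. Summing geometric series gives
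$$|E|=\|y\|_2^2,\qquad\int_EW'=\sum_l\frac{r^{k_l}\big(W(T_l)-W(T_{l-1})\big)}{r-1}=z^\top y.$$
Since $W'$ is nonincreasing, $z^\top y\le\int_0^{|E|}W'=W(\|y\|_2^2)$. For general $y\ge0$, apply this to $Q(y/s)$ and integrate using (2).

Every nonzero vector has the form used in (9) after removing signs and zeros and permuting. Moreover, (3) is monotone in $|x|$. Thus for every $x$ there is a $z\ge0$ such that $z^\top|y|\le N(y)$ for all $y$, with equality at $x$. So $N$ is a maximum of seminorms. It is symmetric and positive away from zero, hence a symmetric norm. By homogeneity, (9) extends to $K_\rho$. ∎

### A.3 Proof of Lemma 5

The sorted case is (F3), and the Euclidean proximal operator is a scaling. Let $N=N_{r,W}$ and $v=\mathrm{Prox}_{tN}(x)$. Zeros are preserved by (F3). It remains to show that $v_i>\gamma v_j$ implies $x_i>\gamma x_j$, for $i\ne j$ and $\gamma\in r^{\mathbb Z}$.

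Every $y$ near $v$ satisfies $y_i>\gamma|y_j|$. For almost every such $y$, the entries are nonzero and have distinct mantissas. After relabeling, $|y|$ is then interior to some $K_\rho$, and the gradient of $N$ at $y$ has entries $\mathrm{sign}(y_l)z_l$.

Write $\gamma\rho_j/\rho_i=r^k$, so that $\sigma_i/\sigma_j>r^k$. If $i<j$, then $k\le0$ and $\theta_i\ge\theta_j$. If $i>j$, then $k\le-1$ and $\theta_i\ge\theta_j/r$. In both cases $z_i\ge\gamma z_j$.

Let $d$ be the vector with $d_i=1$, $d_j=-\gamma$ and zeros elsewhere. The derivative of $N$ along $d$ is nonnegative almost everywhere near $v$. Since $N$ is Lipschitz, $N(v-\varepsilon d)\le N(v)$ for small $\varepsilon>0$. Hence $\zeta^\top d\ge0$ for every $\zeta\in\partial N(v)$. Taking $\zeta=(x-v)/t$ gives $x^\top d\ge v^\top d>0$. ∎

### A.4 Proof of Lemma 7

With $k$ blocks of weights $m_l$, the problem is
$$\min_\sigma\sum_{l=1}^km_l(\sigma_l-\mu_l)^2\quad\text{subject to}\quad r\sigma_k\ge\sigma_1\ge\dots\ge\sigma_k.$$
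In the variables $\sqrt{m_l}\,\sigma_l$, this projects a point $y$ onto a cone $\{v:a_l^\top v\ge0\text{ for all }l\}$, where $a_l^\top a_{l'}\le0$ for $l\ne l'$.

The projection is $v=y+\sum_l\lambda_la_l$, with $\lambda\ge0$ and $\lambda_la_l^\top v=0$. If $a_l^\top y<0$ and $\lambda_l=0$, then $a_l^\top v<0$, which is impossible. Every violated constraint is therefore tight at the solution.

Eliminating one variable through this equality is the merge of Step 3, and it leaves a problem of the same form. The loop ends with a feasible point, or with one block whose only constraint is $\sigma\ge0$. There are fewer than $n$ merges, and each affects at most two remaining constraints. A circular linked list and a stack of constraints to recheck give linear time. ∎

### A.5 Proof of Lemma 10

(a) The claims about length one, permutation and scaling follow from (F3) and homogeneity. If two rigid blocks share a value, they are scaled by the same factor, because equal entries remain equal.

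The set $\Gamma(N)$ contains $1$ and is closed under inversion. For $\gamma,\gamma'\in\Gamma(N)$, glue a rigid vector containing $1,\gamma$ to one containing $\gamma,\gamma\gamma'$. This shows that $\gamma\gamma'\in\Gamma(N)$.

(b) Let $x=b\oplus y$ and $v^t=\mathrm{Prox}_{tN}(x)$. The vectors $(x-v^t)/t\in\partial N(v^t)$ are bounded, and their first blocks are nonnegative multiples of $b$. A cluster point as $t\to0$ is a subgradient at $x$ with first block $\beta b$, where $\beta\ge0$. Hence
$$N(a\oplus y)\ge N(x)+\beta b^\top(a-b)\ge N(x).\qquad∎$$

### A.6 Proof of Lemma 11

Let $S=K\cap\{M\le1\}$. Let $x\ne0$ be an exposed point of $S$, that is, the unique maximizer over $S$ of some linear form $\phi$. Then $M(x)=1$. The sum rule for normal cones (Rockafellar, 1970, Corollary 23.8.1) gives $\phi=\alpha\zeta+\eta$, with $\alpha\ge0$, $\zeta\in\partial M(x)$, and $\eta$ normal to $K$ at $x$.

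Let $v$ be the first block of $\mathrm{Prox}_{tN}(x\oplus y)$, for any $t$ and $y$. By rigidity of the $b^j$ and (F3), $v$ belongs to $K$, and every defining inequality that is tight at $x$ is tight at $v$. Thus $x\pm\varepsilon v\in K$ for small $\varepsilon$, so $\eta^\top v=0$. Also $\eta^\top x=0$, since $K$ is a cone.

By (1), $\zeta^\top v=M(v)$. Consequently $\phi^\top v=\alpha M(v)$ and $\phi^\top x=\alpha$. If $v\ne0$, uniqueness of the maximizer gives $v/M(v)=x$. The nonzero entries of $x$ therefore form a rigid vector, so $x=a^j/M(a^j)$ for some $j$.

A compact convex set in $\mathbb R^n$ is the closed convex hull of its exposed points (Straszewicz's theorem; see Rockafellar, 1970, Section 18). Hence $S$ is the simplex with vertices $0$ and $a^j/M(a^j)$. This means that $M$ is linear on $K$. ∎

### A.7 Proof of Lemma 13

By rounding, it suffices to consider nonempty $x\in\mathcal L$. Choose $\tau\in r^{\mathbb Z}$ with $\|x\|_2\le\tau\le r\|x\|_2$. Let $b=x\oplus\|x\|_\infty c^L$ be a completion, and let $b'=\tau c^{L'}$, with $L'$ large enough that $b'$ contains $\|x\|_\infty$. Then $w=b\oplus b'$ is rigid, and $\|w\|_2\le A\tau$ with $A=1+2C_0$.

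Apply Lemma 10(b) to $w$ and to suitable multiples of $b\oplus0$ and $0\oplus b'$. This gives
$$N(b)\ge\frac{\|b\|_2^2}{\|w\|_2^2}N(w)\ge\frac{N(w)}{(rA)^2},\qquad N(b')\ge\frac{\|b'\|_2^2}{\|w\|_2^2}N(w)\ge\frac{N(w)}{A^2}.$$
The second inequality yields $N(x)\le N(w)\le A^2C_0\tau$. Since $N(w)\ge\tau$, the first yields $(1+C_0)N(x)\ge N(b)\ge\tau/(rA)^2$. ∎

### A.8 Proof of Lemma 15

The case $t=0$ follows from Lemma 13, with $W(0)=0$. For $t>0$, suitable sequences exist, for instance $r^{-n}\mathbf 1_{\lceil tr^{2n}\rceil}$. Let $x^n,y^n$ be two of them, and let $\tau_n$ be their largest entry.

Append to $y^n$ the fewest copies of $\tau_n$ that make its Euclidean norm at least $\|x^n\|_2$. The added part tends to zero in $\ell_2$, and hence in $N$ by Lemma 13. Lemma 14 then gives
$$\limsup_n\big(N(x^n)-N(y^n)\big)\le C\sqrt t/k\qquad\text{for every }k.$$
This applies to all pairs of such sequences, including subsequences. Their norms are bounded, so they have a common limit $W(t)$.

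Positivity follows from Lemma 13, and the scaling identity from homogeneity. Concatenating sequences gives $0\le W(t+\delta)-W(t)\le C\sqrt\delta$, which proves monotonicity and continuity. ∎

### A.9 Uniqueness in Theorem 8

Let $M\sim M'$ be two candidates. If both are Euclidean, they are equal. Otherwise, say $M=N_{r,W}$. For $\alpha>0$, define
$$f(\sigma)=\lim_nM\Big(r^{-n}\big(\sigma\mathbf 1_{\lceil\alpha r^{2n}\rceil}\oplus\mathbf 1_{\lceil r^{2n}\rceil}\big)\Big),\qquad\sigma>0.$$
By Lemma 4, $f$ is affine between consecutive powers of $r$, with $f(r^k)=W(1+\alpha r^{2k})$.

As $\alpha\to0$, its slopes on $[1,r]$ and $[r,r^2]$ are asymptotic to $\alpha W'_+(1)(1+r)$ and $\alpha W'_+(1)(r+r^2)$. The right derivative $W'_+(1)$ is positive because $W$ is concave and unbounded. For small $\alpha$, the function $f$ is therefore not differentiable at $r$.

The norm $M'$ yields the same $f$, so it is not Euclidean. Write $M'=N_{r',\widetilde W}$. Then $f$ is affine between consecutive powers of $r'$, so $r$ is a positive power of $r'$. By symmetry, $r=r'$. Evaluation on $r^{-n}\mathbf 1_{\lceil tr^{2n}\rceil}$ now gives $W=\widetilde W$. ∎

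## Appendix B. Counterexample to Equality in Theorem 8

For $\kappa\ge2$, consider the classical $K$-functional between $\ell_1$ and $\ell_2$:
$$H(x)=\max\{\zeta^\top x:\ \|\zeta\|_\infty\le1,\ \|\zeta\|_2^2\le\kappa\}.$$
It equals $\sqrt\kappa\|x\|_2$ whenever $\sqrt\kappa\|x\|_\infty\le\|x\|_2$. Thus $H\sim\sqrt\kappa\|\cdot\|_2$, and $H$ is not a sorted $\ell_1$-norm. It is not Euclidean either, since it equals $\|x\|_1$ on vectors with at most $\kappa$ nonzero entries.

**Proposition 19 (A further one-pass norm).** *The norm $H$ is one-pass.*

**Proof.** Let $x\ge0$. Its projection onto $t$ times the dual ball has the form $\min(\lambda x,t)$, with $0<\lambda\le1$. Setting $s=t/\lambda$, we get
$$v=\mathrm{Prox}_{tH}(x)=x-\lambda\min(x,s),\qquad\|\min(x/s,1)\|_2^2\le\kappa.$$

We check (1). If $x_g$ has at most $\kappa$ nonzero entries, every $\zeta\in\partial H(x_g)$ equals $1$ on its support. Then $\zeta^\top v_g=\|v_g\|_1=H(v_g)$, as required.

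Otherwise, continuity provides $s'\in(0,s]$ such that $\zeta=\min(x_g/s',1)$ has squared norm $\kappa$. Consider the vectors $\beta\zeta+\mu$, where $\beta\ge0$ and $\mu\ge0$ is supported on $\{i:\zeta_i=1\}$. For each of them, $\zeta$ attains the maximum defining $H$, and it does so uniquely if $\beta>0$.

The vector $x_g$ has this form with $\beta=s'$, so $\partial H(x_g)=\{\zeta\}$. Moreover $v\ge(1-\lambda)x$, with equality wherever $x_i\le s'$. Hence $v_g$ has this form with $\beta=(1-\lambda)s'$, and $\zeta\in\partial H(v_g)$. ∎
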